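# Minimax Rates and Sampling Design for Learning Fractal Basins of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to predict which attractor an initial state of an unknown dynamical system will reach. The vector field has smoothness $\beta\ge2$ in dimension $d$. Its basins are separated by the stable set of a transitive hyperbolic saddle with one expanding direction and no equilibrium. The saddle may be chaotic, so the dimension $d-\gamma$ of the boundary may be fractional. We determine the minimax misclassified volume near every such smooth system. With $n$ noisy velocities at random locations, its order is $n^{-\gamma\beta/(2\beta+d-1)}$, attained by simulating a kernel estimate of the field. With adaptively chosen locations, its order is $n^{-\gamma\beta/(2\beta+d-1-\gamma)}$, attained in two batches. With $n$ random initial states labeled by their outcomes, its order is $n^{-\gamma/(\gamma+p)}$, where $p=\max\{(d-1-\gamma)/\beta,(d-\gamma)/(\beta+1)\}$. Choosing those states improves the order to $n^{-\gamma/p}$ when $p>\gamma$. The bounds match up to constants, except for a logarithmic gap for labels at $\beta=d-1-\gamma$.

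**Keywords:** Active learning; Basin of attraction; Fractal boundary; Minimax rate; Uncertainty exponent.

## 1 Introduction

A multistable system has several possible long-run behaviors, and its initial state decides which one occurs. Predicting the outcome is a classification problem whose classes are the basins of attraction. This problem underlies learned safety certificates in control (Berkenkamp et al., 2016; Shen et al., 2022) and is a demanding test of learned dynamical models (Zhang and Cornelius, 2023; Göring et al., 2024). Its difficulty is that a label depends on the whole future of a trajectory, so model errors have unlimited time to grow.

A periodically forced oscillator with two wells illustrates the difficulty. Trajectories may move chaotically before settling in one well, and the two basins are then interleaved at every scale. The fraction of states within distance $s$ of the boundary behaves like $s^\gamma$, where $\gamma$ is the uncertainty exponent (Grebogi et al., 1983; McDonald et al., 1985). This exponent measures the cost of an imprecise initial state when the equations are known. It does not say how much data is needed when they are unknown.

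We consider a system $\dot x=V(x)$ and write $f_V(x)$ for the outcome of the trajectory from $x$. The data are noisy velocities or outcome labels:
$$
Y_i=V(X_i)+\xi_i\qquad\text{or}\qquad Y_i=f_V(X_i),\qquad 1\le i\le n.\tag{1.1}
$$
For each kind of data we ask:

- Q1: When the locations $X_i$ are random, what is the smallest achievable volume of misclassified initial states?
- Q2: How much smaller is this volume when the learner chooses the locations?

Earlier work answers related questions. Berkenkamp et al. (2016) and Shen et al. (2022) construct inner approximations to a basin. For gradient systems, Chen et al. (2017) bound the displacement of basin boundaries by the uniform error in the gradient. Applying that strategy to a fractal boundary, with the optimal uniform regression rate of Stone (1982), gives $(\log n/n)^{\gamma\beta/(2\beta+d)}$. For labels, a histogram rule that uses only the dimension of the boundary gives $(\log n/n)^{\gamma/d}$. To our knowledge, the minimax rates for fractal basins have not been determined. We show that both bounds can be improved by a power of $n$.

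Two ideas that we use come from the estimation of one trajectory over a fixed time interval. Koltchinskii et al. (2007) show that integrating a kernel estimate along a curve removes one dimension from its variance. Chang et al. (2026) use an independent pilot to place a second batch of measurements around the curve. A basin involves uncountably many trajectories over unbounded times. The way we convert pointwise errors into a misclassified volume follows classification under a margin condition (Audibert and Tsybakov, 2007), whose active versions are studied by Castro and Nowak (2008) and Locatelli et al. (2017).

For Q1, we show that a predicted label is controlled by a discounted sum of flow errors along one orbit inside the true boundary. Elsewhere the fitted field needs only logarithmic accuracy. For velocities, noise averages along that orbit. For labels, the same reduction bounds the entropy of the class of basins and reveals two smoothness regimes.

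For Q2, we concentrate observations near an estimated boundary and prove lower bounds against all sequential designs. Put
$$
d_*=d-1-\gamma,\qquad p=\max\Big\{\frac{d_*}{\beta},\frac{d_*+1}{\beta+1}\Big\}.\tag{1.2}
$$
Here $d_*$ is the dimension of a cross-section of the boundary. The minimax rates are as follows, with a logarithmic gap in the second row when $\beta=d_*$.

| Data | Passive | Active |
|---|---|---|
| Noisy velocities | $n^{-\gamma\beta/(2\beta+d-1)}$ | $n^{-\gamma\beta/(2\beta+d_*)}$ |
| Outcome labels | $n^{-\gamma/(\gamma+p)}$ | $n^{-\gamma/p}$, if $p>\gamma$ |

Section 2 states the assumptions. Sections 3 and 4 treat Q1 and Q2, Section 5 gives examples, and Section 6 describes what remains open. All proofs are in Appendices A–C.

## 2 Model and boundary geometry

Let $d\ge2$. Let $\Omega\subset(0,1)^d$ be a compact domain with smooth boundary. The targets $U_1,\dots,U_m$ are known open sets with smooth boundaries and disjoint closures in the interior of $\Omega$. Put $Q=\Omega\setminus\bigcup_jU_j$.

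For a field $V$ on $\mathbb R^d$, let $\phi^V_t$ be its flow and $\Phi_V=\phi_1^V$. The label $f_V(x)$ is the index of the first target entered by the orbit of $x$, or zero if there is none. Let $\Gamma_V$ be the compact set of points whose forward orbits stay in $Q$.

We work near a $C^\infty$ reference field $V_0$ that vanishes outside $[0,1]^d$. Any bounded system can be put in this form by rescaling and a cutoff. Write $\Gamma=\Gamma_{V_0}$, and let $\Lambda$ be the set of points whose $V_0$-orbits stay in $Q$ for all real times.

**Assumption 2.1.** The field $V_0$ points strictly into $\Omega$ on $\partial\Omega$ and strictly into $U_j$ on each $\partial U_j$.

**Assumption 2.2.** The set $\Lambda$ contains no zero of $V_0$, has a dense forward orbit, and meets the closure of each of the basins $\{f_{V_0}=1\}$ and $\{f_{V_0}=2\}$. It is hyperbolic with one expanding direction. That is, there is a continuous invariant splitting $\mathbb R^d=E^u\oplus E^s\oplus\mathbb RV_0$ over $\Lambda$, with $\dim E^u=1$, such that the linearized flow contracts $E^s$ forward and $E^u$ backward at a uniform exponential rate.

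Assumption 2.1 makes the outcome final once a target is entered. It places no condition on the attractors inside the targets. Assumption 2.2 is the classical horseshoe model of a fractal basin boundary, and it also allows $\Lambda$ to be a single unstable cycle.

*Notation.* We write $|F|$ for volume, $F^s$ for the closed $s$-neighborhood of $F$, and $\operatorname{Pack}(F,s)$ for the largest size of an $s$-separated subset. The norm $\|\cdot\|_{C^\beta}$ bounds the derivatives through order $\lceil\beta\rceil-1$ and the Hölder seminorm of the last ones, with exponent $\beta-\lceil\beta\rceil+1$. Positive constants $c,C$ may change between occurrences. They depend only on the fixed model parameters and the kernel. Rates are stated for large $n$.

**Proposition 2.3.** Under Assumptions 2.1–2.2, there is $\gamma\in(0,1]$ such that $|\Gamma^s|\asymp s^\gamma$ for $0<s\le1$. There is also $r_0>0$ such that, for $x\in\Gamma\cap\Lambda^{r_0}$ and $0<s\le r\le r_0$:

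1. $\operatorname{Pack}(\Gamma\cap B(x,r),s)\asymp(r/s)^{d-\gamma}$.
2. The ball $B(x,r)$ contains a ball of radius $cr$ in each of basins 1 and 2.

The first estimate belongs to the classical dimension theory of hyperbolic sets (Palis and Takens, 1993). We include a proof of the uniform form needed here.

Fix $\beta\ge2$, $L>\|V_0\|_{C^\beta}$, a sufficiently large $A$ and a sufficiently small $\eta>0$. The model class $\mathcal V$ consists of the fields that vanish outside $[0,1]^d$ and satisfy
$$
\|V\|_{C^\beta}\le L,\qquad\|V-V_0\|_{C^1}\le\eta,\qquad|\Gamma_V^s|\le As^\gamma\quad(0<s\le1).\tag{2.1}
$$
These are the systems near $V_0$ whose boundaries are no rougher than that of $V_0$. The minimax risk is
$$
\inf_{\widehat f}\ \sup_{V\in\mathcal V}\ \mathbb E_V\big|\{x\in\Omega:\widehat f(x)\ne f_V(x)\}\big|.
$$

In (1.1), the errors are independent $N(0,\sigma^2I_d)$ vectors with $\sigma>0$. Passive locations are independent and uniform, on $[0,1]^d$ for velocities and on $\Omega$ for labels. An active location may be any randomized function of the earlier observations, and the infimum then includes the design. Assumptions 2.1–2.2 hold throughout.

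## 3 Passive sampling for Q1

We first identify the model errors that can change a label. We then estimate these errors from each kind of data.

### 3.1 Stability of the basins

Fitted fields need not belong to $\mathcal V$, so we use the larger class
$$
\mathcal U=\{V:\|V\|_{C^2}\le M,\ \|V-V_0\|_{C^1}\le2\eta\},
$$
where $M$ is a large constant fixed before $\eta$.

**Theorem 3.1 (Stability along boundary orbits).** There are $\lambda>1$ and $c_*>0$ with the following property. Let $V\in\mathcal U$ and let $W$ be a continuously differentiable field. Let $x\in\Omega$ have distance $s>0$ from $\Gamma_V$, and let $y$ be a nearest point of $\Gamma_V$. If
$$
\|W-V\|_{C^1}\log(2+1/s)\le c_*,\qquad
\sum_{j\ge0}\lambda^{-j}\big|(\Phi_W-\Phi_V)(\Phi_V^jy)\big|\le c_*s,\tag{3.1}
$$
then $f_W(x)=f_V(x)$.

The first condition is global but weak. The second requires precision only on $\Gamma_V$, at points that do not depend on $W$. We can therefore use pointwise moments for a random $W$ and avoid the logarithmic cost of a uniform bound.

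### 3.2 Velocity measurements

Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_h(x)=h^{-d}K(x/h)$ and
$$
\widehat V(x)=\frac1n\sum_{i=1}^nK_h(x-X_i)Y_i.\tag{3.2}
$$
To classify a state, follow $\widehat V$ and report the target that is reached.

**Theorem 3.2.** With passive velocities, the minimax risk has order $n^{-\gamma\beta/(2\beta+d-1)}$. It is attained by $f_{\widehat V}$ with $h=n^{-1/(2\beta+d-1)}$.

This classifier uses neither $V_0$ nor $\gamma$. Its bandwidth is smaller than the best bandwidth for estimating the field, because the flow supplies further averaging.

### 3.3 Outcome labels

For labels, the relevant quantity is the number of basin partitions that can be distinguished at a given resolution.

**Proposition 3.3.** For $0<\varepsilon\le1/2$, there is a set $\mathcal V_\varepsilon\subset\mathcal V$ of at most $e^{H(\varepsilon)}$ fields such that every $V\in\mathcal V$ satisfies $f_V=f_W$ on $\Omega\setminus\Gamma_W^\varepsilon$ for some $W\in\mathcal V_\varepsilon$. Here $H(\varepsilon)=C\varepsilon^{-p}$ if $\beta\ne d_*$, and $H(\varepsilon)=C\varepsilon^{-1}\log^2(1/\varepsilon)$ if $\beta=d_*$.

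*Fitting at resolution $\varepsilon$* means choosing the first $W\in\mathcal V_\varepsilon$, in a fixed order, that reproduces every observed label outside its own set $\Gamma_W^\varepsilon$.

**Theorem 3.4.** With passive labels and $\beta\ne d_*$, the minimax risk has order $n^{-\gamma/(\gamma+p)}$. It is attained by fitting at resolution $n^{-1/(\gamma+p)}$. If $\beta=d_*$, the same lower bound holds, and the upper bound has an additional factor of at most $\log^2n$.

The two terms in $p$ come from two ways of moving the boundary by $\varepsilon$. One moves long flow tubes of width $\varepsilon^{1/\beta}$. The other moves short cells of diameter $\varepsilon^{1/(\beta+1)}$. Tubes are more numerous when $\beta<d_*$, and cells are more numerous when $\beta>d_*$.

## 4 Active sampling for Q2

By Theorem 3.1, precise measurements are useful only near the boundary. A pilot locates it, and the remaining budget is spent in a neighborhood of the pilot boundary.

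### 4.1 The design

Fit (3.2) to $n_0=\lfloor n/2\rfloor$ uniform velocity measurements with bandwidth $b=(\log n/n)^{1/(2\beta+d)}$, and call the result $\widetilde V$. If $\Gamma_{\widetilde V}$ is empty, return any classifier. Otherwise put $h_0=n^{-1/(2\beta+d-2)}$ and let $h$ be the smallest of $h_0,2h_0,4h_0,\dots$ such that
$$
nh^{2\beta+d-1}\ge|\Gamma_{\widetilde V}^{2h}|.\tag{4.1}
$$
Draw the remaining $n_1=n-n_0$ locations independently and uniformly from $G=\Gamma_{\widetilde V}^{2h}$. Correct the pilot by smoothing the new residuals:
$$
\widehat V(x)=\widetilde V(x)+\frac{|G|}{n_1}\sum_{i=n_0+1}^{n}K_h(x-X_i)\big(Y_i-\widetilde V(X_i)\big).\tag{4.2}
$$

> **Algorithm 1: Two-batch basin learning**
>
> 1. Fit $\widetilde V$ to $n_0$ uniform measurements.
> 2. Select $h$ by (4.1) and collect $n_1$ measurements in $\Gamma_{\widetilde V}^{2h}$.
> 3. Form (4.2) and return $f_{\widehat V}$.

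### 4.2 Convergence rate

**Theorem 4.1.** With active velocities, the minimax risk over all sequential designs has order $n^{-\gamma\beta/(2\beta+d_*)}$. It is attained by Algorithm 1.

Thus further rounds of adaptation can improve only the constant. The algorithm does not need $\gamma$, because (4.1) measures the size of the boundary from the pilot.

### 4.3 Chosen initial states

For labels, we refine an undecided region in stages. Start from $G_0=\Omega$. At stage $j\le J$, label $n_j$ uniform points of $G_{j-1}$ and fit $W_j$ to them at resolution $2^{-j}$. Put $G_j=G_{j-1}\cap\Gamma_{W_j}^{2^{-j}}$ and classify $G_{j-1}\setminus G_j$ by $f_{W_j}$. Stop after stage $J$, or earlier if the undecided region has volume zero, and label that region arbitrarily.

**Theorem 4.2.** With active labels, the minimax risk is at least $cn^{-\gamma/p}$. If $p>\gamma$, equivalently $\gamma(\beta+2)<d$, this order is attained by the design above with
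$$
2^J\asymp n^{1/p},\qquad n_j=\big\lceil cn\,2^{-(J-j)(p-\gamma)/2}\big\rceil.
$$
At $\beta=d_*$, the upper bound has an additional factor of at most $\log^2n$.

## 5 Examples

For a repelling cycle in the plane, $\gamma=1$ and $d_*=0$. The velocity rates are $n^{-\beta/(2\beta+1)}$ and $n^{-1/2}$. The passive label rate is $n^{-(\beta+1)/(\beta+2)}$, the classical rate for a boundary curve of smoothness $\beta+1$ (Korostelev and Tsybakov, 1993).

For a fractal example, attach caps to two opposite sides of a square. Map this disc into itself in the shape of an S, so that each cap contracts into itself and the square crosses itself three times. Take the three crossings to be affine with expansion factor $\mu>3$. This horseshoe is the period map of a smooth periodically forced planar system, which defines a flow in a solid torus with $d=3$. Its unstable slices are Cantor sets of dimension $\log3/\log\mu$, so $\gamma=1-\log3/\log\mu$. Every $\gamma\in(0,1)$ occurs, and adding contracting coordinates gives examples in every $d\ge3$.

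For $\mu=9$ and $\beta=2$, the passive and active rates are $n^{-1/6}$ and $n^{-2/11}$ for velocities, and $n^{-3/8}$ and $n^{-3/5}$ for labels. The two simple bounds in Section 1 have exponents $1/7$ and $1/6$.

## 6 Discussion

The cost of a fractal boundary depends on what is observed. As smoothness increases, both velocity exponents tend to $\gamma/2$, so neither smoothness nor adaptation removes that cost. The passive label exponent tends to one for every $\gamma$. Since $\gamma+p<2+d_*/\beta$, random outcome labels always give a faster rate than optimally placed noisy velocities.

Two gaps remain for labels. One is the logarithmic factor at $\beta=d_*$. The other is the active rate for $p\le\gamma$, where we do not match the lower bound. The label procedures also search a large finite set and are not claimed to be computationally efficient.

The upper bounds do not cover boundaries with equilibria, tangencies or several expanding directions. The lower bounds are more general: Appendix C uses hyperbolicity only through the conclusions of Proposition 2.3.

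## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Berkenkamp, F., Moriconi, R., Schoellig, A. P. and Krause, A. (2016). Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes. *IEEE Conference on Decision and Control*.

Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory* 54.

Chang, X., Hu, Q. and Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017). Statistical inference using the Morse–Smale complex. *Electronic Journal of Statistics* 11.

Falconer, K. J. (1989). Dimensions and measures of quasi self-similar sets. *Proceedings of the AMS* 106.

Fisher, T. and Hasselblatt, B. (2019). *Hyperbolic Flows*. European Mathematical Society.

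Göring, N., Hess, F., Brenner, M., Monfared, Z. and Durstewitz, D. (2024). Out-of-domain generalization in dynamical systems reconstruction. *ICML*.

Grebogi, C., McDonald, S. W., Ott, E. and Yorke, J. A. (1983). Final state sensitivity: an obstruction to predictability. *Physics Letters A* 99.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *AMS Translations, Series 2* 17.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Annals of Statistics* 35.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.

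McDonald, S. W., Grebogi, C., Ott, E. and Yorke, J. A. (1985). Fractal basin boundaries. *Physica D* 17.

Palis, J. and Takens, F. (1993). *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press.

Shen, Y., Bichuch, M. and Mallada, E. (2022). Model-free learning of regions of attraction via recurrent sets. *IEEE Conference on Decision and Control*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Zhang, Y. and Cornelius, S. P. (2023). Catch-22s of reservoir computing. *Physical Review Research* 5.

## Appendix A. Dynamics near the boundary

Put $E^{cs}=E^s\oplus\mathbb RV_0$. The set $\Lambda$ is the largest invariant subset of $Q$ and lies in its interior, so it is a locally maximal transitive hyperbolic set. We use the following standard facts (Katok and Hasselblatt, 1995; Fisher and Hasselblatt, 2019).

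**(H1) Invariant manifolds and persistence.** Through each $q\in\Lambda$ pass a local strong unstable curve $u_q$, tangent to $E^u(q)$, and a local weak stable hypersurface, tangent to $E^{cs}(q)$. We call the latter a *leaf*. Both have uniform size, are locally invariant, and vary continuously with $q$ in $C^1$. Leaves lie in $\Gamma$. Two points of a leaf at distance $r$ stay within $Cr$ in forward time, and after a time shift of at most $Cr$ they converge at a uniform exponential rate. Under a small $C^1$ change of the field, $\Lambda$ and its leaves persist, and the leaves move little in $C^1$.

**(H2) Shadowing and local product structure.** A backward orbit that stays in $Q$ meets some $u_q$. Near $q\in\Lambda$, the set $\Gamma$ is the disjoint union of the leaves through $u_q\cap\Lambda$. For $q'\in\Lambda$ near $q$, each such leaf meets $u_{q'}$ in one point, which belongs to $\Lambda$.

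**(H3) Transitivity and the inclination lemma.** There is a periodic orbit $O\subset\Lambda$ whose stable and unstable manifolds $W^s(O)$ and $W^u(O)$ each meet $\Lambda$ in a dense set. The forward images of a $C^1$ arc crossing $W^s(O)$ transversally accumulate at every point of $W^u(O)$.

### A.1 Growth of perturbations

The next two lemmas are uniform forms of the usual cone and bounded distortion estimates. Fix $V\in\mathcal U$ and write $\Phi=\Phi_V$. For $x\in\Omega$, put
$$
x_j=\Phi^jx,\qquad w_j=w_j(x)=\|D\Phi^j(x)\|,\qquad T=1+\min\Big\{j\ge0:x_j\in\bigcup_iU_i\Big\},
$$
with $T=\infty$ on $\Gamma_V$. If $T$ is finite, Assumption 2.1 shows that a ball $B(x_T,c_0)$ of fixed radius lies in the target. Since $D\Phi$ and its inverse are bounded, $w_{j+1}\asymp w_j$.

**Lemma A.1.** There is $\lambda>1$ such that, for integers $0\le j\le i\le T$,
$$
c\lambda^{i-j}\le\|D\Phi^{i-j}(x_j)\|\le Cw_i/w_j.
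$$
In particular, $w_j\ge c\lambda^j$ and $\sum_{j\le i}w_j\le Cw_i$.

*Proof.* Extend $E^u\oplus E^{cs}$ continuously to a neighborhood $\mathcal N$ of $\Lambda$, and let $\mathcal C_a=\{z:|z^{cs}|\le a|z^u|\}$. Hyperbolicity and continuity give an integer $k_1$ with the following property, for small $\mathcal N$ and $\eta$. Between points of $\mathcal N$, the matrix $D\Phi^{k_1}$ maps $\mathcal C_1$ into $\mathcal C_{1/2}$ and at least doubles $|z^u|$ there.

Let $P$ be a product of such matrices along an orbit. Because $\dim E^u=1$, the set $\mathcal C_1\setminus\{0\}$ has two convex components, and $P$ maps each into a single component. For a unit vector $z\in\mathcal C_{1/2}$ and $|z'|\le c$, the vectors $z\pm z'$ lie in the same component. Hence $|(Pz')^u|\le|(Pz)^u|$ and $|P(z+z')|\le4|(Pz)^u|$. It follows that
$$
|Pz|\ge c\|P\||z|\qquad(z\in\mathcal C_{1/2}).\tag{A.1}
$$
Applying (A.1) twice gives $\|P'P\|\ge c\|P'\|\|P\|$ for consecutive products.

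By compactness, there is $t_0$ such that an orbit lying in $Q$ during $[-t_0,t_0]$ is in $\mathcal N$ at time zero, uniformly for small $\eta$. Thus the orbit of $x$ lies in $\mathcal N$ except for bounded times at the two ends of $[0,T]$. Removing these times and rounding to blocks of length $k_1$ changes all norms by bounded factors. The lemma follows with $\lambda=2^{1/k_1}$. ∎

**Lemma A.2.** There are constants $c_1\in(0,1)$ and $k_2$ such that the following hold for every integer $k\le T$.

(a) Let $x'_{j+1}=\Phi(x'_j)+E(x'_j)$, where $E$ is $\delta$-Lipschitz, and put $S=|x_0'-x|+\sum_{j<k}|E(x_j)|/w_j$. If $\delta k\le c_1$ and $Sw_k\le c_1$, then $|x_j'-x_j|\le CSw_j$ for $j\le k$.

(b) For any $x'$ and $j\le i\le k$,
$$
\|D\Phi^{i-j}(\Phi^jx')\|\le C\frac{w_i}{w_j}\exp\Big(C\sum_{l<k}|\Phi^lx'-x_l|\Big).
$$

(c) The map $g(v)=\Phi^k(x+v/w_k)$, defined for $|v|\le c_1$, has $\|Dg(0)\|=1$ and a $C$-Lipschitz derivative. If $k_2\le k\le T-k_2$, some unit vector $v$ satisfies $Dg(0)v\in\mathcal C_{1/2}$ and $|Dg(0)v|\ge c$.

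*Proof.* For (a), the differences $z_j=x_j'-x_j$ satisfy
$$
z_{j+1}=D\Phi(x_j)z_j+E(x_j)+R_j,\qquad|R_j|\le\delta|z_j|+C|z_j|^2.
$$
Variation of constants and Lemma A.1 give
$$
\frac{|z_i|}{w_i}\le C_1\Big(S+\sum_{j<i}\frac{|R_j|}{w_j}\Big).
$$
If $|z_j|\le2C_1Sw_j$ for $j<i$, the last sum is at most $CS(\delta k+Sw_k)$. This is at most $S$ for small $c_1$, which completes the induction.

For (b), put $P_l=D\Phi^{l-j}(\Phi^jx')$. Variation of constants gives
$$
\frac{\|P_i\|}{w_i}\le\frac C{w_j}+C\sum_{j\le l<i}|\Phi^lx'-x_l|\frac{\|P_l\|}{w_l},
$$
and the discrete Gronwall inequality applies.

For (c), part (a) with $E=0$ bounds the exponential in (b) on $B(x,c_1/w_k)$. Thus $\Phi^j$ is $Cw_j$-Lipschitz on this ball. Telescoping the product of derivatives gives
$$
\|D\Phi^k(x')-D\Phi^k(x'')\|\le C\sum_{j<k}\frac{w_k}{w_j}w_j^2|x'-x''|\le Cw_k^2|x'-x''|.
$$
Finally, take a vector of $E^u$ at an integer time in $[t_0,t_0+k_1]$ congruent to $k$ modulo $k_1$. Pull it back to time zero and normalize. By (A.1), it has the required properties. ∎

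**Lemma A.3.** If $x\in\Omega\setminus\Gamma_V$, then $w_T\le C/\operatorname{dist}(x,\Gamma_V)$.

*Proof.* The set $\Gamma_V$ is nonempty by (H1), so the claim is immediate for bounded $T$. Let $T>2k_3$ and $k=T-k_3$, where $k_3\ge k_2$ is a large constant. Given $a>0$, we can choose $k_3$ and then $\eta$ so that $x_k$ lies within $a$ of some $q\in\Lambda$. By (H1), we may also assume that $\Gamma_V$ contains a leaf passing within $a$ of $q$. This leaf is a graph of slope at most $1/2$ over a ball of fixed radius in $E^{cs}(q)$.

Take $g$ and $v$ from Lemma A.2(c). On an interval $|t|\le c_2$, with $c_2$ independent of small $a$, the curve $g(tv)$ stays over this ball. Its tangent lies in the cone $\mathcal C_1$ at $q$ and has norm at least $c$. Its signed height above the leaf therefore starts at $O(a)$ and changes monotonically at a rate bounded below. For small $a$, the curve crosses the leaf.

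We obtain $x'$ with $|x'-x|\le c_2/w_k$ and $\Phi^kx'\in\Gamma_V$. If $x'\in\Omega$, then $x'\in\Gamma_V$. Otherwise, Assumption 2.1 shows that its orbit enters $\Omega$ within distance $C/w_k$, and the entry point lies in $\Gamma_V$. Since $w_k\asymp w_T$, the claim follows. ∎

### A.2 Proof of Theorem 3.1

Put $\delta=\|W-V\|_{C^1}$ and $E=\Phi_W-\Phi_V$. Gronwall's inequality for the flows and their derivatives shows that $E$ is $C\delta$-Lipschitz. Lemmas A.1 and A.3 give $w_T\le C/s$ and $T\le C\log(2+1/s)$.

For $j\le T$ we have $|\Phi^jy-x_j|\le Csw_j$. This follows from Lemma A.2(a), with zero forcing, if $sw_j\le c_1$. Otherwise it follows from the boundedness of $\Omega$. By (3.1),
$$
\sum_{j<T}\frac{|E(x_j)|}{w_j}\le C\sum_{j\ge0}\lambda^{-j}|E(\Phi^jy)|+C\delta Ts\le Cc_*s.
$$
For small $c_*$, Lemma A.2(a) gives $|\Phi_W^Tx-x_T|\le Cc_*<c_0$. The two orbits are in the same target at time $T$. The targets are also forward invariant under $W$, so the labels agree. ∎

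### A.3 Proof of Proposition 2.3

Here $V=V_0$. We use repeatedly that changing the scale by a fixed factor changes a Euclidean packing number by at most a fixed factor.

*Step 1: The gap between two leaves is essentially constant.* In a ball $B(q,a)$ about $q\in\Lambda$, the leaves are graphs of small slope over $E^{cs}(q)$. Let $e$ be a unit vector in $E^u(q)$. Take $y_1,y_2$ on one leaf and $y_i'=y_i+s_ie$ on another. By (H1) and Lemma A.2(b), $w_k(y_1)\asymp w_k(y_2)$ for all $k$.

Fix a small $\theta$, and then take $a$ much smaller than $\theta$. Let $k$ be the first time that $w_k(y_1)|s_1|\ge\theta$. Equation (A.1) and Lemma A.2(c) give $|\Phi^ky_1'-\Phi^ky_1|\ge c\theta$. Orbits on a common leaf stay within $Ca$, so $|\Phi^ky_2'-\Phi^ky_2|\ge c\theta/2$. Lemma A.2(a) now bounds $w_k(y_2)|s_2|$ below. Thus $|s_2|\ge c|s_1|$, and the reverse inequality follows by symmetry.

Consequently, sliding along leaves between nearby unstable curves is uniformly bi-Lipschitz. Near $q$, the set $\Gamma$ is uniformly bi-Lipschitz equivalent to the product of $u_q\cap\Lambda$ and a $(d-1)$-dimensional ball.

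*Step 2: All unstable slices have comparable packing numbers.* Let $S(q,r)$ be the intersection of $\Lambda$ with the arc of radius $r$ about $q$ in $u_q$. Fix $o\in O$ and a small $r_1$. Put $S_o=S(o,r_1)$ and $\pi(s)=\operatorname{Pack}(S_o,s)$. For each fixed small $a$, we claim that
$$
\operatorname{Pack}(S(q,a),s)\asymp\pi(s)\qquad(q\in\Lambda,\ 0<s\le1).\tag{A.2}
$$

For the upper bound, use (H3) to choose a sufficiently fine finite net $\{q_i\}$ of $\Lambda$ inside $W^u(O)$. Sliding embeds $S(q,a)$ in some $S(q_i,Ca)$, and a fixed backward flow map embeds that set in $S_o$.

For the lower bound, choose the net inside $W^s(O)$. Some $S(q_i,ca)$ slides into $S(q,a)$. A fixed forward flow map, followed by sliding, sends a neighborhood of $q_i$ in this slice onto a neighborhood of $o$ in $S_o$. The latter contains the image of $S_o$ after sufficiently many periods of backward flow. Only finitely many flow maps are involved, so all these embeddings are uniformly bi-Lipschitz. This proves (A.2).

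*Step 3: The power law.* This step is the quasi-self-similarity argument of Falconer (1989). For small $r$, choose $k$ with $w_k(q)r\asymp\theta$. By (A.1) and Lemma A.2(c), $\Phi^k$ multiplies distances in $S(q,r)$ by a factor comparable to $1/r$. The image lies between $S(\Phi^kq,c\theta)$ and $S(\Phi^kq,C\theta)$. Therefore
$$
\operatorname{Pack}(S(q,r),s)\asymp\pi(s/r)\qquad(s\le r).
$$

Cover and pack $S_o$ by arcs of radius comparable to $r$, applying (A.2) to $S(o,2r_1)$ for arcs that extend past its ends. This gives $\pi(rs)\asymp\pi(r)\pi(s)$. The sequence $\log\pi(2^{-j})$ is thus additive up to a bounded error. Fekete's lemma, applied in both directions, yields $\pi(s)\asymp s^{-t}$ for some $t\in[0,1]$.

Put $\gamma=1-t$. The product structure of Step 1 proves part 1. A fixed forward flow map sends all of $\Gamma$ into $\Lambda^{r_0}$, so $\operatorname{Pack}(\Gamma,s)\asymp s^{\gamma-d}$ and $|\Gamma^s|\asymp s^\gamma$.

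*Step 4: Both basins appear at every scale.* Let $B$ be basin 1 or basin 2. Take points of $B$ converging to $\Lambda$. Their entry times into the target tend to infinity, so their entry points accumulate at a point of $B$ whose backward orbit stays in $Q$. The basin is relatively open, and labels are constant along orbits in $\Omega$. By (H1)–(H3), $B$ therefore meets $W^u(O)$.

A $C^1$ arc through a point of $\Lambda$, transverse to its leaf, crosses $W^s(O)$ transversally by (H1) and (H3). The inclination lemma then shows that every such arc meets $B$.

Suppose that part 2 fails for $B$. Then there are $y_i\in\Gamma$ approaching $\Lambda$ and $r_i\to0$ such that $B(y_i,r_i)\cap B$ contains no ball of radius $r_i/i$. Choose the first $k_i$ with $w_{k_i}(y_i)r_i\ge1$. The maps $g_i$ of Lemma A.2(c) have a subsequence converging in $C^1$ to a map $g$ with $g(0)\in\Lambda$. The image of $g$ contains an arc transverse to the leaf at $g(0)$. Hence $g$ maps some interior point of its domain into the interior of $B$. For large $i$ in the subsequence, $g_i$ maps a fixed ball about that point into $B$. Undoing the rescaling gives a ball of radius $cr_i$ in $B(y_i,r_i)\cap B$, a contradiction.

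Finally, parts 1 and 2 give $|\{x:cs\le\operatorname{dist}(x,\Gamma)\le s\}|\ge cs^\gamma$ for small $s$. These sets are disjoint along a geometric sequence of scales and have finite total volume. Thus $\gamma>0$. ∎

## Appendix B. Upper bounds

### B.1 Velocities: Theorems 3.2 and 4.1

Both estimators have the form (4.2). In the passive case, $\widetilde V=0$, $G=[0,1]^d$ and $n_1=n$. We condition on the pilot and put $\nu=n_1/|G|$ and $Z=\widehat V-\mathbb E\widehat V$.

*Uniform control.* Suppose that $\|\widetilde V\|_\infty\le C$, $n^{-1}\le h\le1$ and $\nu h^d\ge\log n$. With probability at least $1-1/n$,
$$
\|D^jZ\|_\infty\le Ch^{-j}\sqrt{\frac{\log n}{\nu h^d}},\qquad0\le j\le\lceil\beta\rceil.\tag{B.1}
$$
Indeed, each coordinate of $D^jZ(x)$ averages $n_1$ independent centered terms. They satisfy Bernstein's moment condition with variance $C|G|h^{-d-2j}$ and scale $C|G|h^{-d-j}$. Apply Bernstein's inequality on a grid of mesh $n^{-C}$. When all $|\xi_i|\le n$, the next derivative is bounded by a power of $n$, which extends the estimate between grid points.

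*The pilot.* Apply (B.1) to the passive fit with bandwidth $b$, and use the moment conditions on $K$. With probability at least $1-C/n$,
$$
\|\widetilde V\|_{C^\beta}\le C,\qquad\|\widetilde V-V\|_\infty\le Cb^\beta,\qquad\|\widetilde V-V\|_{C^1}\le Cb^{\beta-1}.
$$
The first bound follows by interpolating the derivative bounds $Cb^{\beta-j}$ for the random part. Its constant does not depend on $\eta$, and it determines our choice of $M$. Thus $\widetilde V\in\mathcal U$.

Apply Theorem 3.1 with each of $V$ and $\widetilde V$ as the base field. The Hausdorff distance between $\Gamma_V$ and $\Gamma_{\widetilde V}$ is at most $Cb^\beta$. Since $\beta(2\beta+d-2)>2\beta+d$, we have $b^\beta/h_0\le n^{-c}$. For every $h\ge h_0$, it follows that
$$
\Gamma_V^h\subset\Gamma_{\widetilde V}^{2h}\subset\Gamma_V^{3h}.
$$
By (2.1) and $d_*\ge d-2$, the selected bandwidth satisfies $h\le Cn^{-1/(2\beta+d_*)}$. From now on, fix a pilot with these properties.

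*Bias and derivative error.* In the active case,
$$
\mathbb E\widehat V-V=K_h*\big(\mathbf 1_G(V-\widetilde V)\big)-(V-\widetilde V).
$$
Its $C^1$ norm is at most $C(b^\beta/h_0+b^{\beta-1})$. On $\Gamma_V$, the indicator can be omitted, and the bias is $O(h^\beta)$. In the passive case, the bias $K_h*V-V$ is $O(h^\beta)$ everywhere and has $C^1$ norm $O(h^{\beta-1})$.

In both cases $\nu h^{2\beta+d-1}\ge1/2$, so (B.1) gives $\|Z\|_{C^1}\le Ch^{\beta-3/2}\sqrt{\log n}$. Hence the event $\mathcal E=\{\|\widehat V-V\|_{C^1}\le n^{-c}\}$ has probability at least $1-1/n$.

*Averaging along an orbit.* Fix $y\in\Gamma_V$ and $t\le1$, and put
$$
I_t=\int_0^t(\widehat V-V)(\phi_u^Vy)\,du,\qquad\kappa_t(z)=\int_0^tK_h(\phi_u^Vy-z)\,du.
$$
A zero of $V_0$ in $Q$ would belong to $\Lambda$, so $|V|\ge c$ on $Q$ for small $\eta$. Divide $[0,1]$ into a bounded number of intervals on each of which the orbit advances at speed at least $c/2$ in a fixed direction. The orbit then spends time at most $Ch$ in any ball of radius $h$. Thus $\|\kappa_t\|_\infty\le Ch^{1-d}$, while $\|\kappa_t\|_1\le C$. Consequently,
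$$
\mathbb E|I_t|^2\le Ch^{2\beta}+\frac C\nu\int\kappa_t^2\le Ch^{2\beta}+\frac C{\nu h^{d-1}}\le Ch^{2\beta}.
$$
On $\mathcal E$, the field $\widehat V$ is $C$-Lipschitz, and Gronwall's inequality gives
$$
|\Phi_{\widehat V}(y)-\Phi_V(y)|\le|I_1|+C\int_0^1|I_t|\,dt.
$$

*The risk.* Put $\varepsilon=h^\beta$. By Minkowski's inequality, the sum in (3.1), multiplied by $\mathbf 1_{\mathcal E}$, has second moment at most $C\varepsilon^2$. The first condition in (3.1) holds on $\mathcal E$ for all $s\ge\varepsilon$. A point $x$ at distance $s\ge\varepsilon$ from $\Gamma_V$ therefore satisfies
$$
\mathbb P\big(\mathcal E,\ f_{\widehat V}(x)\ne f_V(x)\big)\le C\varepsilon^2/s^2.
$$
Integrating over dyadic distances and including the exceptional events bounds the risk by
$$
\frac Cn+A\varepsilon^\gamma+C\sum_{j\ge0}4^{-j}(2^{j+1}\varepsilon)^\gamma\le Ch^{\gamma\beta}.
$$
The two bounds on $h$ give the stated rates. ∎

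### B.2 Proof of Proposition 3.3

It suffices to treat small $\varepsilon$ and to allow $C\varepsilon$ in place of $\varepsilon$. We assign a finite code to each field so that equal codes imply close time-one maps on the boundary. The spatial part adapts the Taylor coding of Kolmogorov and Tikhomirov (1961).

*Cross-sections.* By compactness and $V_0\ne0$ on $Q$, there are finitely many flat $(d-1)$-cubes $\Sigma$ and a time $\tau\le1$ with the following properties for small $\eta$. For every $V\in\mathcal V$, the maps $(t,y)\mapsto\phi_t^Vy$ are uniformly bi-Lipschitz on $[0,2\tau]\times\Sigma$, and the images of $[0,\tau]\times\Sigma$ cover $Q$. We code each cube separately. Put
$$
S_V=\{y\in\Sigma:\phi_t^Vy\in\Gamma_V\text{ for some }t\in[0,\tau]\}.
$$
The image of $[\tau,2\tau]\times S_V$ lies in $\Gamma_V$. By (2.1), $\operatorname{Pack}(S_V,s)\le Cs^{-d_*}$. Thus $S_V$ meets at most $C2^{jd_*}$ dyadic subcubes of level $j$. Call them occupied.

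*Expansion in time.* The function $F_V(t,y)=V(\phi_t^Vy)$ has bounded $C^\beta$ norm on $[0,2]\times\Sigma$. Let $\Pi_i$ be the $L^2$ projection in $t$ onto piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on $2^i$ equal intervals, with $\Pi_{-1}=0$. Put $\Delta_i^V=(\Pi_i-\Pi_{i-1})F_V$. Then
$$
\phi_t^Vy=y+\sum_{i\ge0}\int_0^t\Delta_i^V(u,y)\,du.
$$
Expand $\Delta_i^V$ on each interval in Legendre polynomials with supremum norm one. There are $O(2^i)$ scalar coefficient functions $a(y)$. For $i\ge1$, the difference of projections annihilates polynomials in $t$ of the stated degree. Taylor's theorem therefore gives
$$
\|a\|_{C^\beta}\le C,\qquad\|\partial^\alpha a\|_\infty\le C2^{-i(\beta-|\alpha|)}\quad(|\alpha|<\beta),\tag{B.2}
$$
and these bounds are immediate for $i=0$.

*The code.* Choose nonincreasing integers $j_i$ with $j_0\ge0$. Record the tree of occupied cubes through level $j_0$. For each coefficient $a$ at time level $i$, and each occupied cube of level $j\in[i,j_i]$, record the values $\partial^\alpha a$ at its center for $|\alpha|<\beta$. Round them to multiples of $2^{-j(\beta-|\alpha|)}$.

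At level $j=i$, each record has boundedly many possible values by (B.2). At later levels, Taylor's theorem gives the same conclusion once the parent's record is known. The tree itself costs a bounded number of bits per node. Hence the logarithm of the number of codes is at most
$$
C\sum_{i:\,i\le j_i}2^i\sum_{j=i}^{j_i}2^{jd_*}.\tag{B.3}
$$

Suppose that $V$ and $W$ have the same code. On $[0,2]\times S_W$, we have $|\Delta_i^V-\Delta_i^W|\le C2^{-\beta\max(i,j_i)}$, by Taylor's theorem if $j_i\ge i$ and by (B.2) otherwise. For $i\ge1$, this difference integrates to zero over each interval of level $i-1$. Therefore
$$
\sup_{t\le2,\ y\in S_W}|\phi_t^Vy-\phi_t^Wy|\le C\sum_{i\ge0}2^{-i-\beta\max(i,j_i)}.\tag{B.4}
$$

*Choice of levels.*

- If $\beta>d_*$, choose $\zeta$ with $\zeta\beta>1>\zeta d_*$. Take $2^{-I(\beta+1)}\asymp\varepsilon$ and $j_i=I+\lceil\zeta(I-i)\rceil$. Then (B.4) is $O(\varepsilon)$, and (B.3) is at most
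$$
C2^{I(d_*+1)}\sum_{l\ge0}(l+1)2^{-l(1-\zeta d_*)}\le C\varepsilon^{-(d_*+1)/(\beta+1)}.
$$
- If $\beta<d_*$, choose $\zeta$ with $\zeta\beta<1<\zeta d_*$. Take $2^{-I\beta}\asymp\varepsilon$ and $j_i=\lceil I-\zeta i\rceil$. Both sums are bounded by geometric series. Thus (B.4) is $O(\varepsilon)$ and (B.3) is $O(\varepsilon^{-d_*/\beta})$.
- If $\beta=d_*$, take $j_i=\lceil I-i/\beta\rceil$ with $I2^{-I\beta}\asymp\varepsilon$. Then (B.4) is $O(\varepsilon)$ and (B.3) is $O(I2^{I\beta})=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

*From codes to labels.* Every $x\in\Gamma_W$ equals $\phi_t^Wy$ for some section, some $y\in S_W$ and some $t\le1$. Applying (B.4) at times $t$ and $t+1$, and using the Lipschitz bound for $\Phi_V$, gives $|\Phi_V(x)-\Phi_W(x)|\le C\varepsilon$.

Refine the code so that equal codes also imply $\|V-W\|_{C^1}\le\delta$, where $\delta=\log^{-2}(1/\varepsilon)$. A $C^\beta$ ball on the cube has $C^1$ metric entropy $O(\delta^{-d/(\beta-1)})$ (Kolmogorov and Tikhomirov, 1961), so this cost is negligible. Select one field $W$ for each code. Theorem 3.1, with base field $W$, gives $f_V=f_W$ outside $\Gamma_W^{C\varepsilon}$. ∎

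### B.3 Labels: Theorems 3.4 and 4.2

Fit $W$ at resolution $\varepsilon$ to $k$ uniform labels from a region $G\subset\Omega$. A fit exists by Proposition 3.3. Suppose that a fixed candidate errs outside its exceptional set on more than a fraction $t$ of $G$. It survives with probability at most $e^{-kt}$. Integrating the union bound $\min(1,e^{H(\varepsilon)-kt})$ gives
$$
\mathbb E\big|\{x\in G\setminus\Gamma_W^\varepsilon:f_W(x)\ne f_V(x)\}\big|\le|G|\frac{H(\varepsilon)+1}k.\tag{B.5}
$$

Assume first that $\beta\ne d_*$. The passive risk is at most $A\varepsilon^\gamma+C\varepsilon^{-p}/n$, which gives the upper bound in Theorem 3.4.

In the active design, $\sum_jn_j\le n$ for a small constant $c$, and $|G_j|\le C2^{-j\gamma}$. Apply (B.5) conditionally at each stage. The risk is at most
$$
C2^{-J\gamma}+C\sum_{j\le J}\frac{2^{j(p-\gamma)}}{n_j}\le C2^{-J\gamma}+\frac{C2^{J(p-\gamma)}}n\le Cn^{-\gamma/p}.
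$$
If $\beta=d_*$, each entropy used above is multiplied by at most $C\log^2n$. ∎

## Appendix C. Lower bounds

We construct fields that are smoothly conjugate to $V_0$. Their basins are then known exactly, even though an orbit may cross the perturbed region many times.

### C.1 The alternatives

Near a point of $\Lambda$, take a small smooth flow box with coordinates $(t,y)$, where $-\tau<t<2\tau$ and $y$ ranges over a ball in $\mathbb R^{d-1}$. In these coordinates $V_0=(1,0)$. The label is a function $f_0(y)$, and $\Gamma=(-\tau,2\tau)\times S$. By Proposition 2.3, for $y\in S$ near the center and small $s\le r$,
$$
\operatorname{Pack}(S\cap B(y,r),s)\asymp(r/s)^{d_*},\tag{C.1}
$$
and $B(y,r)$ contains balls of radius $cr$ with labels 1 and 2.

Let $h\to0$, let $\ell\in\{\tau,h\}$, and put $\varepsilon=\theta\ell h^\beta$ for a small constant $\theta$. By (C.1), there are
$$
N\asymp\ell^{-1}h^{-d_*}
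$$
disjoint cells $R_i=I_i\times B(y_i,h)$, where $y_i\in S$ and $I_i\subset[0,\tau]$ is an open interval of length $\ell$. Let $\psi_i:R_i\to[0,1]$ be a rescaled fixed smooth bump, compactly supported in $R_i$ and equal to one on the concentric cell of half the size.

The ball $B(y_i,h/2)$ contains at least $c(h/\varepsilon)^{d_*}$ disjoint balls of radius $\varepsilon/2$ centered on $S$. Each contains two balls of radius $c\varepsilon$ with different labels. Averaging over translations $|z|\le\varepsilon$ therefore gives a vector $z_i$ with $|z_i|\le\varepsilon$ and
$$
\big|\{y\in B(y_i,h/2):f_0(y+z_i)\ne f_0(y)\}\big|\ge c\varepsilon^{d-1}(h/\varepsilon)^{d_*}=ch^{d_*}\varepsilon^\gamma.\tag{C.2}
$$

For $\omega\in\{0,1\}^N$, define
$$
\Psi_\omega(t,y)=\Big(t,\ y+\sum_i\omega_iz_i\psi_i(t,y)\Big),
$$
and extend it by the identity outside the box. Since $\varepsilon/h\to0$, this is a diffeomorphism tending to the identity in $C^1$. Let $V_\omega=(D\Psi_\omega)^{-1}V_0\circ\Psi_\omega$. On $R_i$, in the box coordinates,
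$$
V_\omega=\Big(1,\ -\omega_i\frac{z_i\,\partial_t\psi_i}{1+z_i\cdot\nabla_y\psi_i}\Big).
$$
Hence $\|D^j(V_\omega-V_0)\|_\infty\le C\theta h^{\beta-j}$ for $j\le\lceil\beta\rceil$. It follows that $\|V_\omega-V_0\|_{C^\beta}\le C\theta$ and $\|V_\omega-V_0\|_{C^1}\to0$.

The map $\Psi_\omega$ conjugates the two flows and fixes the targets. Therefore
$$
f_{V_\omega}=f_{V_0}\circ\Psi_\omega,\qquad\Gamma_{V_\omega}=\Psi_\omega^{-1}\Gamma.
$$
In particular, $|\Gamma_{V_\omega}^s|\le2^d|\Gamma^{2s}|$. Thus every $V_\omega$ belongs to $\mathcal V$ when $A$ is large and $\theta,h$ are small.

On $R_i$, both the field and the label depend only on $\omega_i$. Let $F_i\subset R_i$ be the set where the two possible labels differ. Equation (C.2) bounds its volume below. Every point of $F_i$ has its $y$-coordinate within $\varepsilon$ of $S$, so (C.1) gives the matching upper bound. Thus
$$
|F_i|\asymp\ell h^{d_*}\varepsilon^\gamma\asymp\varepsilon^\gamma/N.\tag{C.3}
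$$

### C.2 Testing the cells

We use Assouad's argument. Fix a design and an estimator. Let $P_\omega$ be the law of the data, and let $\omega^i$ be $\omega$ with coordinate $i$ reversed. At each point of $F_i$, the error probabilities under $\omega$ and $\omega^i$ sum to at least $1-\operatorname{TV}(P_\omega,P_{\omega^i})$. Average over $\omega$ and use (C.3). The maximum risk is at least $c\varepsilon^\gamma$ whenever
$$
\frac1N\sum_{i=1}^N\operatorname{TV}(P_\omega,P_{\omega^i})\le\frac12\qquad\text{for every }\omega.\tag{C.4}
$$

*Passive velocities.* Take $\ell=\tau$. Each cell has volume $O(h^{d-1})$, so
$$
\operatorname{KL}(P_\omega,P_{\omega^i})\le Cn\theta^2h^{2\beta+d-1}.
$$
For $h=n^{-1/(2\beta+d-1)}$ and small $\theta$, Pinsker's inequality gives (C.4). This proves the lower bound in Theorem 3.2.

*Active velocities.* Again take $\ell=\tau$. By the chain rule, $\operatorname{KL}(P_\omega,P_{\omega^i})$ is at most $C\theta^2h^{2\beta}$ times the expected number of queries in $R_i$ under $P_\omega$. The cells are disjoint, so
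$$
\frac1N\sum_i\operatorname{KL}(P_\omega,P_{\omega^i})\le Cn\theta^2h^{2\beta+d_*}.
$$
For $h=n^{-1/(2\beta+d_*)}$ and small $\theta$, the inequalities of Pinsker and Jensen give (C.4). This proves the lower bound in Theorem 4.1.

*Passive labels.* Take $\ell=\tau$ if $\beta\le d_*$ and $\ell=h$ otherwise. In both cases $N\asymp\varepsilon^{-p}$. The two experiments coincide unless a sampled state lies in $F_i$, so
$$
\operatorname{TV}(P_\omega,P_{\omega^i})\le Cn|F_i|\le Cn\varepsilon^{\gamma+p}.
$$
Choosing $\varepsilon=cn^{-1/(\gamma+p)}$ gives (C.4) and the lower bound in Theorem 3.4.

*Active labels.* Use the same choice of $\ell$. The two experiments can be coupled to agree until the first query in $R_i$. Their total variation distance is therefore at most the expected number of queries in $R_i$ under $P_\omega$. The left side of (C.4) is at most $n/N\le Cn\varepsilon^p$. Choosing $\varepsilon=cn^{-1/p}$ proves the lower bound in Theorem 4.2. ∎
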